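\documentclass[a4paper,oneside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\neged}{\trianglerighteq}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ang}[1]{\langle #1 \rangle}

\title{Measuring tensors with polynomials \\ and the overhead in fast matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We sharpen the $n^{o(1)}$ factor in the bound $\omega \leq 9/4$. Over any ring, two $n \times n$ matrices can be multiplied with
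  \[ n^{9/4} \exp\bigl((\log n)^{7/13} (\log\log n)^{O(1)}\bigr) \]
  arithmetic operations, by a nonuniform bilinear algorithm with integer constants.

  The main tool is a \emph{measurement lemma}. It uses polynomial multiplication tensors that are already available to create further ones, and to dispose of used ones, with a loss that tends to zero. The proof steers a random walk along a tripod and along a honeycomb.
\end{abstract}

\section{Introduction} \label{sec:intro}

The exponent $\omega$ describes the cost of matrix multiplication only up to a factor $n^{o(1)}$. For decades after Strassen's algorithm~\cite{Str69}, the main effort went into the exponent itself, through border rank~\cite{Bin80}, the asymptotic sum inequality~\cite{Sch81} and the laser method~\cite{Str87,CW90}.

In October 2026, OpenAI proved that $\omega \leq 9/4$~\cite{Ope26a}. Li~\cite{Li26} identified the central step as an \emph{untwisting lemma} for semidirect sums and gave a streamlined proof. Amanov, van den Berg and Zuiddam~\cite{AvdBZ26} showed that the known degenerations cannot give a smaller exponent. A later OpenAI preprint~\cite{Ope26b} gives a matching lower bound; see also the account in~\cite{Lee26}. We do not use that lower bound, but it directs attention to the factor $n^{o(1)}$, which we call the \emph{overhead}.

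The spectral proof of $\omega \leq 9/4$ does not estimate the overhead. Pass~\cite{Pas26} and Shpilka~\cite{Shp26} made the argument constructive and obtained quantitative versions of it. We know of no published estimate as strong as the following one.

Let $C(n)$ be the least number of operations in a bilinear algorithm with integer constants for $n \times n$ matrix multiplication. We count additions, multiplications by constants and bilinear multiplications, each at unit cost. Such an algorithm is valid over every ring.

\begin{theorem} \label{thm:main}
  There is an absolute constant $B$ such that, for all sufficiently large $n$,
  \[ C(n) \leq n^{9/4} \exp\bigl((\log n)^{7/13} (\log\log n)^{B}\bigr). \]
  In particular, the same bound holds for the rank of $\ang{n,n,n}$ over $\bbZ$ and over every field.
\end{theorem}

\paragraph{Notation.} We follow~\cite{Li26}. The diagonal tensor is $\ang{n}$, and $E_v = \ang{1,1,v} = \sum_{i=1}^v x y_i z_i$. The semidirect sum $S \boxplus S'$ is the sum of two tensors that share their first mode and are disjoint in the other two. We put
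\[ P_{p,q} = \sum_{\substack{0 \leq i < p \\ 0 \leq j < q}} x_i y_j z_{i+j}, \qquad
   Q_{p,q} = \sum_{\substack{0 \leq i < p \\ 0 \leq j < q}} x_i y_{i+j} z_j, \qquad
   T_N = \sum_{\substack{i,j,k \geq 0 \\ i+j+k = N-1}} x_i y_j z_k. \]
Thus $P_{p,q}$ is polynomial multiplication and $T_N$ is multiplication in $\bbZ[X]/(X^N)$. The third mode of $P_{p,q}$ is its \emph{long mode}. We write $S^\sym$ for the product of the six mode permutations of $S$.

Logarithms are natural. Throughout, $M$ is a large integer and $\ell = \log M$. The notation $\tO$ hides powers of $\ell$, and a quantity is \emph{negligible} if it is $\exp(-\Omega(\ell^2))$.

\subsection{Where the overhead comes from} \label{subsec:overview}

This subsection is informal, and the proofs do not depend on it.

\paragraph{Shrinking a polynomial.}
Think of $\ang{K} \otimes E_v$ as being worth $K v^{3/4}$. The degenerations of~\cite{Ope26a,Pas26} shorten a factor $P_{a,a}$ by a fraction $1/D$ of its length, and increase $v$ in return. At exponent $9/4$ the exchange is almost fair: only a fraction $O(D^{-3})$ of the worth is lost. We therefore want small steps.

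However, each step needs an untwisting, and consecutive degenerations multiply their error degrees, which we pay for when we pass to an exact algorithm. We therefore also want few consecutive steps. The way to have both is to shrink many factors in parallel.

\paragraph{The two ends.}
Parallelism has its own price. Obtaining $P_{a,a}$ by interpolation takes about $2a$ multiplications, while the evident degeneration back to a diagonal tensor returns only $a$. Every factor thus loses a constant over its lifetime.

We remove this loss by showing that $P_{a,a}$ can be traded at the price $3a/2$ in both directions. Roughly, $T_{3a-1}$ can be turned into two copies of $P_{a,a}$, and $P_{a,a}$ can be turned into $3a/2$ scalar products. Neither statement is a degeneration on its own. Both use other polynomial multiplication tensors, which we call \emph{meters}.

\paragraph{Measurement.}
Suppose that the blocks of a tensor have labels $(h_1,h_2,h_3)$ with a constant sum. We cut a meter into two pieces, at a point that depends slightly on the labels. This is a valid degeneration, because the third mode can compute $h_1 + h_2$. In each resulting summand, some blocks come with a slightly more valuable meter than others.

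Repeating this gives the blocks Gaussian weights whose center performs a random walk. In the end one block dominates, and we keep only that block. The choice of meters lets us steer the walk in three directions. Steering it along a tripod gives the constant $2$, and steering it along a honeycomb gives the constant $3/2$.

\section{Untwisting at small height} \label{sec:untwisting}

\subsection{The height of a degeneration}

Fix a positive integer $G$, to be chosen in Section~\ref{subsec:estimating}. We work over the ring $\bbZ((\lambda^{1/G}))$, with $\lambda$ of valuation $1$. A \emph{layer} is a matrix over this ring that has no more rows than columns, and on average at most $G$ nonzero entries per column.

Let $\Lambda \geq 1$. We write $S \neged S'$ \emph{with height $\Lambda$} if three matrices, each given as a product of layers, map $S$ to $S' + O(\lambda)$, and all entries of these matrices and of their layers have valuation at least $-\Lambda$. The \emph{cost} of the degeneration is $\log(8\Lambda)$. Fractional exponents are useful because the denominator $G$ will be paid for only once.

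For example, delete some variables and give the others weights in $G^{-1}\bbZ \cap [-\Lambda,\Lambda]$, so that every remaining term has total weight either $0$ or at least $1$. This is a degeneration of height $\Lambda$ to the terms of weight $0$.

\begin{lemma} \label{lem:compose}
  Costs are subadditive under composition, and heights are subadditive under tensor products. In both cases the numbers of layers add. Under direct sums, the height and the number of layers are at most the maxima over the summands. Tensoring with a fixed tensor changes neither.
\end{lemma}
\begin{proof}
  To follow a degeneration of height $\Lambda$ by one of height $\Lambda'$, substitute $\lambda^{\lceil 3\Lambda' + 1 \rceil}$ for $\lambda$ in the first. Its error is then still $O(\lambda)$ after the second is applied, and the total height is at most $(3\Lambda'+2)\Lambda + \Lambda' \leq 8\Lambda\Lambda'$. For the other claims, a direct sum of layers is a layer, and so is the tensor product of a layer with an identity matrix. We apply a tensor product of maps one factor at a time, and we pad direct summands with identity layers.
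\end{proof}

\subsection{Constructions}

\begin{lemma} \label{lem:source}
  For $N \leq G$, we have $\ang{N} \neged T_N$ with height $N^2$. Moreover, $P_{p,q}$ is a zeroing out of $T_{p+q-1}$.
\end{lemma}
\begin{proof}
  We use the standard construction recalled in~\cite{Li26}. Multiplication modulo $\prod_{i=1}^N (X - \lambda^i)$ agrees with multiplication modulo $X^N$ up to $O(\lambda)$. It is computed by evaluation and interpolation at the points $\lambda^i$, whose differences are units of $\bbZ((\lambda))$ of valuation at most $N$. The second claim is immediate.
\end{proof}

\begin{lemma}[Cutting] \label{lem:cut}
  Let $0 \leq \mu < G$ be an integer, and let $p_i, q_i$ be positive integers with $\sum_{i=1}^n (p_i + \mu) \leq p$ and $\sum_{i=1}^n (q_i + \mu) \leq q$. Then
  \[ P_{p,q} \neged \bigoplus_{i=1}^n P_{p_i,q_i} \qquad \text{with height } O\bigl(n(p+q)/(\mu+1)\bigr). \]
\end{lemma}
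\begin{proof}
  In the first mode keep consecutive intervals of lengths $p_1, \dots, p_n$, separated by gaps of $\mu$ indices. Do the same in the second mode with the lengths $q_i$.

  Fix one of the gaps. For a term with indices $x, y, x+y$, let $u$ and $u'$ be twice the signed distances of $x$ and $y$ from the midpoints of that gap in their modes. These are integers of absolute value at least $\mu+1$, and $u + u'$ is determined by $x+y$. We can therefore give the term the weight
  \begin{equation}
    \kappa \bigl( |u| + |u'| - |u+u'| \bigr), \label{eqn:cut-weight}
  \end{equation}
  where $\kappa \in G^{-1}\bbZ$ and $1 \leq \kappa(\mu+1) \leq 2$. This weight is $0$ if $u$ and $u'$ have the same sign, and at least $1$ otherwise. Adding the weights of all the gaps retains exactly the terms whose indices lie in corresponding intervals. Different pairs of intervals use disjoint variables in the third mode.
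\end{proof}

The next lemma is due to Pass~\cite[Thm.~3.1]{Pas26}. We repeat his construction, since we need its height and its sparsity.

\begin{lemma}[Packing] \label{lem:pack}
  Let $a,b,c,t$ be positive integers with $ct \geq a + 2b - 1$ and $3c \leq G$. Then, with height $1$,
  \[ E_c \otimes P_{a,b+t} \neged (E_{c+1} \otimes P_{a,b}) \boxplus Q_{a,b}. \]
\end{lemma}
\begin{proof}
  Let $F$ be a polynomial of length $a$, let $B_1, \dots, B_{c+1}$ have length $b$, and let $R$ have length $a+b-1$. The right-hand side asks for the products $FB_i$ and for the coefficients of $FR$ in degrees $a-1, \dots, a+b-2$. Write $R = \sum_{i=1}^c X^{t(i-1)} R_i$ with $\deg R_i < t$. The left-hand side computes
  \[ W_i = F \cdot (B_i - X^t B_{i+1} + \lambda X^b R_i), \qquad 1 \leq i \leq c, \]
  and these satisfy
  \[ \sum_{i=1}^c X^{t(i-1)} W_i = FB_1 + \lambda X^b FR - X^{ct} FB_{c+1}. \]
  In degrees $a+b-1, \dots, a+2b-2$, this sum contains exactly $\lambda$ times the required coefficients of $FR$. In lower degrees it equals $FB_1 + O(\lambda)$. The other products follow from $X^t FB_{i+1} = FB_i - W_i + O(\lambda)$.

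  Each encoded coefficient involves at most three inputs, and each decoded coefficient at most $2c$ outputs. The condition $ct \geq a+2b-1$ ensures that no mode grows in dimension. Hence the three maps are layers.
\end{proof}

The proof of the untwisting lemma in~\cite{Li26} takes a fresh catalyst for every application, and each catalyst loses a factor of $2$. We use catalysts that last for many applications. Put $A = M^{20}$, and call $\Gamma_p = P_{p,Ap}$ a \emph{separator of size $p$}.

\begin{lemma}[Untwisting with separators] \label{lem:separate}
  Let $A \leq p_1, \dots, p_n \leq G$ and $p_i' = \lfloor p_i(1/2 - 1/A) \rfloor$. Let $S$ be the semidirect sum of tensors $S_\epsilon$ indexed by $\epsilon \in \{\pm 1\}^n$. Then, with height $O(nA^2)$,
  \[ S \otimes \bigotimes_{i=1}^n \Gamma_{p_i} \; \neged \; \Bigl(\bigoplus_\epsilon S_\epsilon\Bigr) \otimes E_{2^n} \otimes \bigotimes_{i=1}^n \Gamma_{p_i'}. \]
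\end{lemma}
\begin{proof}
  Consider the $i$-th separator, and write $p = p_i$ and $p' = p_i'$. Keep the first $p'$ and the last $p'$ indices $x$ of its first mode. On these, $u = 2x - (p-1)$ satisfies $|u| \geq 2p/A$. Choose $\kappa \in G^{-1}\bbZ \cap [A/p, 2A/p]$, and give a term that comes from $S_\epsilon$ the weight $\kappa(|u| - \epsilon_i u)$.

  This is a sum of weights on the three modes, each of size $O(A^2)$. Indeed, the first mode knows $|u|$. The other two both know $\epsilon$, and their indices $y$ and $z$ satisfy $u = 2z - 2y - (p-1)$. The weight is $0$ if $u$ has sign $\epsilon_i$, and at least $1$ otherwise. After we add these weights over $i$, the first mode also determines $\epsilon$ on the surviving terms, so the sum has become direct.

  In each summand the separator is now $P_{p',Ap}$. Since $2Ap' + p' \leq Ap$, we can keep two intervals of length $Ap'$ in its second mode, separated by $p'$ indices. They produce disjoint outputs, which leaves $E_2 \otimes \Gamma_{p'}$.
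\end{proof}

\subsection{States and their worth}

For $0 < p \leq q$, define
\begin{equation}
  g(p,q) = g(q,p) = \frac{3}{2} \, p^{1/4} \Bigl(\frac{p+2q}{3}\Bigr)^{3/4}. \label{eqn:g}
\end{equation}
A \emph{state} is a tensor product of $\ang{K} \otimes E_v$, of $M^7$ designated separators, and of further factors of the forms $P_{p,q}$ and $T_N$. Its \emph{worth} is the product of
\begin{itemize}
  \item $K v^{3/4}$,
  \item the sizes of the separators,
  \item $g(p,q)$ for each further factor $P_{p,q}$, and $N$ for each factor $T_N$.
\end{itemize}
The worth is only a bookkeeping device, and we assume no monotonicity of it.

A \emph{move} from a state $S$ to a state $S'$ is a degeneration $S^\sym \neged (S')^\sym$. Its \emph{loss} is the logarithm of the old worth divided by the new worth. A degeneration $S \neged S'$ gives a move of at most six times its height. Permuting the modes of a single factor does not change $S^\sym$, so \emph{between moves we may orient every factor as we like}.

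Separators are always used in cyclic order. We call a state \emph{well supplied} if $v \geq \exp(M^{10}/2)$ and every separator has size between $A$ and $G$ whenever it is used. We also assume $G \geq M^{30}$. These conditions will be checked in Section~\ref{subsec:estimating}.

\begin{proposition}[Packing move] \label{prop:packing-move}
  Let $1 \leq j \leq 2M^9$, $c \leq 4M^3$ and $ct \geq a+2b-1$. In a well-supplied state, there is a move that replaces $j$ factors $P_{a,b+t}$ by $j$ factors $P_{a,b}$, and that
  \begin{enumerate}
    \item multiplies $v$ by at least $(1+2/c)^j / (4j+4)$;
    \item uses separators $s = \tO(j/c)$ times, and multiplies the product of $K$ and the separator sizes by at least $(1-4/A)^s$;
    \item has cost $\tO(1 + s/M^7)$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Since $v \geq c^j$, we can restrict $E_v$ to $E_{\lfloor v/c^j \rfloor} \otimes E_c^{\otimes j}$, losing at most a factor of $2$ in $v$. Apply Lemma~\ref{lem:pack} to all $j$ factors. For each $i$, the result restricts to a semidirect sum of $\binom{j}{i}$ tensors isomorphic to
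  \[ E_{(c+1)^{j-i}} \otimes P_{a,b}^{\otimes (j-i)} \otimes Q_{a,b}^{\otimes i}. \]
  Choose $i$ to maximize $\binom{j}{i}(c+1)^{j-i}$. The maximum is at least $(c+2)^j/(j+1)$, and comparing consecutive terms gives $i \leq (j+1)/(c+2)$. Keep $2^s$ of the summands, where $s = \lfloor \log_2 \binom{j}{i} \rfloor \leq i \log_2 j$.

  Now apply Lemma~\ref{lem:separate} in $\lceil s/M^7 \rceil$ rounds, each of which separates up to $M^7$ of the $s$ bits that index the summands. The sum becomes direct, so $K$ is multiplied by $2^s$, and we gain a factor $E_{2^s}$. Each use of a separator multiplies its size by at least $(1-4/A)/2$. Finally, $Q_{a,b}$ is a mode permutation of $P_{a,b}$.
\end{proof}

\section{The measurement lemma} \label{sec:measure}

A \emph{target} is a tensor $T$ of one of the following two kinds. Each comes with a \emph{block} $B$ and a \emph{yield} $Y$:
\begin{enumerate}
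  \item[(a)] $T = T_{3b-1}$ for some $b \geq 1$, with $B = P_{b,b}$ and $Y = 2$;
  \item[(b)] $T = P_{M^2,M^2}$, with $B = \ang{1}$ and $Y = 3M^2/2$.
\end{enumerate}
In both cases, $Y$ times the worth of $B$ is at least the worth of $T$.

\begin{theorem}[Measurement lemma] \label{thm:measure}
  There is a multiple $m$ of $3$, with $M^4 \leq m = \tO(M^4)$, such that the following holds. Let $T$ be a target and let $M^{20} \leq a \leq G$. Take $m$ copies of $P_{a,a}$, called meters, oriented so that each mode is the long mode of $m/3$ of them. Then the product of $T$ and the meters degenerates, at cost $\tO(M^2)$, to a direct sum
  \[ \bigoplus_{\pi} \; B \otimes \bigotimes_{i=1}^m P_{p_{\pi i}, q_{\pi i}}, \]
  in which the modes of each factor may be permuted. Here $a/3 \leq p_{\pi i} \leq q_{\pi i} \leq a$ and $q_{\pi i}/p_{\pi i} \leq 1 + \ell^3 M^{-2}$, and
  \begin{equation}
    \sum_\pi \prod_{i=1}^m \frac{g(p_{\pi i}, q_{\pi i})}{g(a,a)} \geq \bigl(1 - \tO(M^{-2})\bigr) Y. \label{eqn:yield}
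  \end{equation}
\end{theorem}

We first describe the degeneration, leaving open one choice in each round. We then make that choice and estimate the left-hand side of~\eqref{eqn:yield}.

\subsection{Cutting the meters} \label{subsec:rounds}

\paragraph{Geometry.}
Let $\Pi = \{\xi \in \bbR^3 : \xi_1 + \xi_2 + \xi_3 = 1\}$. We use the inner product $w \cdot w' = \frac16 \sum_i w_i w_i'$ and its norm. Then
\[ d_1 = (-2,1,1), \qquad d_2 = (1,-2,1), \qquad d_3 = (1,1,-2) \]
are unit vectors parallel to $\Pi$, at angles of $120$ degrees. If $w_1 + w_2 + w_3 = 0$, then $|w_i| \leq 2|w|$, and for small $w$ we have
\begin{equation}
  \log \frac{g(1+w_1, 1+w_2)}{g(1,1)} = d_3 \cdot w - \frac{|w|^2}{2} + O(|w|^3). \label{eqn:taylor}
\end{equation}
Indeed, by symmetry we may assume $w_1 \leq w_2$. The left-hand side is then
\[ \frac14 \log(1+w_1) + \frac34 \log\Bigl(1 + \frac{w_1+2w_2}{3}\Bigr) = \frac{w_1+w_2}{2} - \frac{w_1^2 + w_1w_2 + w_2^2}{6} + O(|w|^3). \]
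The quadratic term in~\eqref{eqn:taylor} is the same for all three orientations of a meter. This is what allows us to combine them.

\paragraph{Labels.}
We give each variable of $T$ an integer label, so that the three labels of a term form a point $h \in \Pi \cap \bbZ^3$. The terms with a given $h$, if there are any, will form a mode permutation of $B$.

In case (a), an index gets the label $1$ if it is at least $b$, and $0$ otherwise. Since the three indices of a term sum to $3b-2$, at least one label is $1$. Using the sum of the labels minus $1$ as a weight, we degenerate $T$ to the terms with exactly one label $1$. The terms with $h = (0,0,1)$ are the $x_i y_j z_{3b-2-i-j}$ with $i,j < b$, and they form $P_{b,b}$. The other two blocks are symmetric.

In case (b), the variables $x_i$, $y_j$ and $z_k$ get the labels $i$, $j$ and $1-k$.

\paragraph{Parameters.}
In case (a), put $\sigma_0 = 1$ and $\xi_0 = (\frac13,\frac13,\frac13)$. In case (b), put $\sigma_0 = M^3$ and $\xi_0 = (0,0,1)$. Let
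\[ \sigma_{j+1}^2 = (1 - M^{-2}) \sigma_j^2, \]
and let $J$ be the first index with $\sigma_J \leq 1/\ell$. Then $M^2 \leq J = \tO(M^2)$ and $\sigma_J \geq 1/(2\ell)$. We take $m = 3M^2 J$, with the larger of the two values of $J$.

\paragraph{One round.}
There are $J$ rounds. Before round $j$, where $0 \leq j < J$, we have a direct sum. Each summand is a zeroing out of the product of the labeled tensor and the meters, and has a \emph{center} $\xi_j \in \Pi$. We treat the summands separately.

First, in each mode $i$, delete the variables whose label violates
\begin{equation}
  |h_i - \xi_{j,i}| \leq \ell^2 \sigma_j. \label{eqn:window}
\end{equation}
Next, choose a direction $d = d_i$ by the rule of Section~\ref{subsec:walk}, and take $M^2$ unused meters with long mode $i$. We describe the case $i = 3$; the others are symmetric. Put $\varepsilon = M^{-2}/\sigma_{j+1}$ and
\[ \alpha_i(h_i) = \lfloor a(1 - \varepsilon \xi_{j,i}) \rfloor + \lfloor a \varepsilon \rfloor h_i, \qquad i = 1,2. \]
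For a term whose indices in one of these meters are $x, y, x+y$, let $u = 2x - \alpha_1(h_1)$ and $u' = 2y - \alpha_2(h_2)$. Since $h_1 + h_2 = 1 - h_3$, the third mode determines $u + u'$.

Delete the variables with $|u| \leq aM^{-7}$ or $|u'| \leq aM^{-7}$, and use the weight~\eqref{eqn:cut-weight}, with $\kappa \in G^{-1}\bbZ$ and $1 \leq \kappa a M^{-7} \leq 2$. We add these weights over the $M^2$ meters. This is a degeneration of height $O(M^9)$, so all the rounds together have cost $\tO(M^2)$.

The summand splits into $2^{M^2}$ direct summands, one for each choice of a sign per meter. The sign is $+$ if $u, u' < 0$, and $-$ if $u, u' > 0$. For a fixed label $h$, the part of the meter that survives is a polynomial multiplication with input lengths
\begin{equation}
  \frac a2 \Bigl(1 \pm \varepsilon (h_i - \xi_{j,i}) + O(M^{-7})\Bigr), \qquad i = 1,2. \label{eqn:lengths}
\end{equation}
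Here the rounding errors are absorbed because $|h_i| = O(M^2)$ and $a \geq M^{20}$. By~\eqref{eqn:window}, we have $\varepsilon |h_i - \xi_{j,i}| \leq 2\ell^2 M^{-2}$. This gives the bounds on $p_{\pi i}$ and $q_{\pi i}$ stated in the theorem.

Let $Z_j$ be the sum of the $M^2$ signs, divided by $M$. We discard the summands with $|Z_j| > \ell$. The others receive the center
\[ \xi_{j+1} = \xi_j + \Delta_j d, \qquad \Delta_j = \sigma_{j+1} Z_j / M. \]

\paragraph{The worth of the pieces.}
Fix a label $h$ that satisfies~\eqref{eqn:window}. By~\eqref{eqn:taylor} and~\eqref{eqn:lengths}, the meters of round $j$ contribute to the product in~\eqref{eqn:yield} the factor
\[ 2^{-M^2} \exp\Bigl( \frac{Z_j \, d \cdot (h - \xi_j)}{M \sigma_{j+1}} - \frac{|h - \xi_j|^2}{2M^2 \sigma_{j+1}^2} + \tO(M^{-4}) \Bigr). \]
Completing the square turns this into
\begin{equation}
  2^{-M^2} \exp\Bigl( \frac{|h - \xi_j|^2}{2\sigma_j^2} - \frac{|h - \xi_{j+1}|^2}{2\sigma_{j+1}^2} + \frac{Z_j^2}{2M^2} + \tO(M^{-4}) \Bigr). \label{eqn:telescope}
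\end{equation}
The first two terms in the exponent telescope over the rounds.

\subsection{A walk on a network} \label{subsec:walk}

\paragraph{The law of a step.}
Let $\bbE_0$ denote expectation over uniform signs, and put
\[ \zeta = \bbE_0\bigl[ \exp(Z_j^2/2M^2) \, \mathbf{1}_{|Z_j| \leq \ell} \bigr]. \]
We have $\bbE_0 Z_j^2 = 1$, and the event $|Z_j| > \ell$ has negligible probability by Hoeffding's inequality. Hence
\begin{equation}
  \zeta = 1 + \tfrac12 M^{-2} + \tO(M^{-4}) = \bigl(1 + \tO(M^{-4})\bigr) \sigma_j/\sigma_{j+1}. \label{eqn:zeta}
\end{equation}
From now on, $\bbP$ and $\bbE$ refer to independent rounds whose signs have density $\zeta^{-1} \exp(Z_j^2/2M^2) \mathbf{1}_{|Z_j| \leq \ell}$ with respect to the uniform law. Then $Z_j$ is symmetric and $\bbE Z_j^2 \geq 1/2$. In particular, $(\xi_j)$ is a martingale.

Let $\gamma_j(s) = \sigma_j^{-1} \exp(-s^2/2\sigma_j^2)$. We claim that
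\begin{equation}
  \bbE \, \gamma_{j+1}(s + \Delta_j) \geq \bigl(1 - \tO(M^{-4})\bigr) \gamma_j(s) \qquad \text{whenever } |s| \leq \ell \sigma_j. \label{eqn:heat}
\end{equation}
Indeed, with $t = s/(M\sigma_{j+1}) = \tO(M^{-1})$, the left-hand side equals
\[ \frac{\exp(-s^2/2\sigma_{j+1}^2)}{\zeta \sigma_{j+1}} \; \bbE_0\bigl[\cosh(t Z_j) \, \mathbf{1}_{|Z_j| \leq \ell}\bigr]. \]
Up to a negligible error, the last expectation is at least $1 + t^2/2 = (1 - \tO(M^{-4})) \exp(t^2/2)$. Now~\eqref{eqn:heat} follows from~\eqref{eqn:zeta} and $s^2/\sigma_{j+1}^2 - t^2 = s^2/\sigma_j^2$. When we sum or integrate~\eqref{eqn:heat} over $s$ below, the omitted Gaussian tails are negligible.

\paragraph{The networks.}
An \emph{edge} will be a set of points $h + s d_i$, where $h \in \Pi \cap \bbZ^3$ is its \emph{base point}. We define a union of edges $\calN \subset \Pi$ and a set $V \subset \bbR$ as follows.
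\begin{enumerate}
  \item[(a)] $\calN$ is the \emph{tripod}. For $i = 1,2,3$ it has the edge $\{h + s d_i : s \leq 1/3\}$, where $h$ is the $i$-th standard basis vector. These three rays meet at $\xi_0$. We put $V = \{0, 2/3\}$.
  \item[(b)] $\calN$ is the \emph{honeycomb}. It has the edges $\{h + s d_i : 0 \leq s \leq 1/3\}$ for all $h \in \Pi \cap \bbZ^3$ and all $i$. We put $V = \frac23 \bbZ$.
\end{enumerate}
In both networks, every endpoint of an edge is a \emph{junction}, where three edges meet at angles of $120$ degrees. For the honeycomb, this follows from $(d_i - d_{i'})/3 \in \bbZ^3$. The parameter $s$ takes the same value $s_0 \in \{0, 1/3\}$ on the three edges at a junction, and the function
\[ \psi_j(s) = \sum_{\nu \in V} \gamma_j(s - \nu) \]
is even about each such value $s_0$.

\paragraph{The rule.}
Put $\rho = \ell^3/M$. We call the walk \emph{attached} at time $j$ if $\sigma_j \leq \ell^2$ and $\xi_j$ is within distance $\rho$ of $\calN$. If the walk is attached, we let $d$ be the direction of the edge nearest to $\xi_j$, breaking ties in a fixed way. Otherwise we let $d = d_3$. Note that $|\Delta_j| \leq \rho$ whenever $\sigma_j \leq \ell^2$.

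Each edge defines coordinates $(s,y)$ on $\Pi$. Here $s$ is the parameter of the orthogonal projection to the line of the edge, and $y$ is the distance from that line. Using the coordinates of the edge nearest to $\xi$, we put
\[ \Psi_j(\xi) = \psi_j(s) + \tfrac12 y^2 \psi_j''(s). \]
If the walk is attached at time $J$, we let $h^\star$ be the base point of the edge nearest to $\xi_J$, and we put $W = \gamma_J(|h^\star - \xi_J|)$. Otherwise we put $W = 0$.

\begin{lemma} \label{lem:walk}
  If the walk is attached at time $j$, then it stays attached, and
  \[ \bbE[W \mid \xi_0, \dots, \xi_j] \geq \Psi_j(\xi_j) - \tO(M^{-2}). \]
\end{lemma}
\begin{proof}
  We first check that the walk stays attached. The point $\xi_j$ projects onto its nearest edge, and a step does not change $y \leq \rho$. If $\xi_{j+1}$ also projects onto this edge, we are done. Otherwise its projection has passed a junction by some amount $t \leq \rho$. It then projects onto one of the other two edges at that junction, and its distance from that edge is $|y - \sqrt3 \, t|/2 \leq \rho$.

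  Next we show that
  \begin{equation}
    \bbE[\Psi_{j+1}(\xi_{j+1}) \mid \xi_j] \geq \Psi_j(\xi_j) - \tO(M^{-4}). \label{eqn:submartingale}
  \end{equation}
  Since $1/(2\ell) \leq \sigma_j \leq \ell^2$, the function $\psi_j$ and its first four derivatives are $\tO(1)$, and $\psi_{j+1}'' - \psi_j'' = \tO(M^{-2})$.

  Suppose first that we evaluate $\Psi_{j+1}$ in the coordinates of the old edge. Summing~\eqref{eqn:heat} over $V$ gives $\bbE \psi_{j+1}(s + \Delta_j) \geq \psi_j(s) - \tO(M^{-4})$. Since $\bbE \Delta_j = 0$, Taylor's formula gives $\bbE \psi_{j+1}''(s + \Delta_j) = \psi_j''(s) + \tO(M^{-2})$. As $y^2 = \tO(M^{-2})$, we obtain~\eqref{eqn:submartingale} in these coordinates.

  The nearest edge can change only if $\xi_{j+1}$ is within $O(\rho)$ of a junction $o$. There, since $\psi_{j+1}$ is even about $s_0$, the coordinates of any of the three edges give
  \[ \psi_{j+1}(s) + \tfrac12 y^2 \psi_{j+1}''(s) = \psi_{j+1}(s_0) + \tfrac12 \psi_{j+1}''(s_0) \, |\xi_{j+1} - o|^2 + \tO(\rho^4). \]
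  A change of edge therefore costs only $\tO(M^{-4})$, which proves~\eqref{eqn:submartingale}.

  Finally, let $(s,y)$ be the coordinates of $\xi_J$. Every nonzero point of $V$ has distance at least $1/3$ from $s$. Since $\sigma_J \leq 1/\ell$, the difference $\psi_J(s) - \gamma_J(s)$ is negligible. Thus
  \[ W = \gamma_J(s) \exp(-y^2/2\sigma_J^2) \geq \Psi_J(\xi_J) - \tO(M^{-2}). \]
  Summing~\eqref{eqn:submartingale} over the $\tO(M^2)$ remaining rounds proves the lemma.
\end{proof}

\subsection{Estimating the yield}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
  After the last round, call a summand \emph{good} if $h^\star$ is defined, is the label of a block of $T$, and satisfies~\eqref{eqn:window} in every round. We restrict each good summand to the variables with the labels $h^\star$, and discard the other summands. The result has the required form.

  By~\eqref{eqn:telescope} and~\eqref{eqn:zeta}, the left-hand side of~\eqref{eqn:yield} is at least
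  \begin{equation}
    \bigl(1 - \tO(M^{-2})\bigr) \, \sigma_0 \; \bbE\Bigl[ \exp\Bigl(\frac{|h^\star - \xi_0|^2}{2\sigma_0^2}\Bigr) \, W \, \mathbf{1}_{\mathrm{good}} \Bigr]. \label{eqn:expectation}
  \end{equation}

  We first dispose of the condition~\eqref{eqn:window}. We have $|\Delta_i| \leq \ell \sigma_{i+1}/M$ and $\sum_{i \geq j} \sigma_{i+1}^2/M^2 \leq \sigma_j^2$. By Azuma's inequality, except with negligible probability, every coordinate of $\xi_J - \xi_j$ is at most $\ell^2 \sigma_j/2$ in absolute value, for all $j$. If in addition $|h^\star - \xi_J| \leq \ell \sigma_J$, then~\eqref{eqn:window} holds in every round. If instead $|h^\star - \xi_J| > \ell \sigma_J$, then $W$ is negligible. Since $W \leq 2\ell$ always, the outcomes that violate~\eqref{eqn:window} contribute negligibly to $\sigma_0 \, \bbE W$.

  \emph{Case (a).} Every base point is the label of a block and has distance $1/3$ from $\xi_0$. The walk is attached at time $0$, and $\Psi_0(\xi_0) = 2\exp(-1/18)$. By Lemma~\ref{lem:walk}, the quantity~\eqref{eqn:expectation} is at least $2 - \tO(M^{-2})$.

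  \emph{Case (b).} We bound the exponential in~\eqref{eqn:expectation} from below by $1$. Until it is attached, the walk lies on the line $\xi_j = (s_j, s_j, 1 - 2s_j)$, where $s_0 = 0$ and $s_{j+1} = s_j + \Delta_j$. Let $j_1$ be the first index with $\sigma_{j_1} \leq \ell^2$, and put
  \[ I = [\ell^5, M^2 - \ell^5], \qquad I' = [2\ell^5, M^2 - 2\ell^5]. \]
  If $s_{j_1} \in I$ and $h^\star$ satisfies~\eqref{eqn:window} in round $j_1$, then $0 \leq h_1^\star, h_2^\star < M^2$. In that case $h^\star$ is the label of a block.

  To estimate the probability that $s_{j_1} \in I$, let $\varphi_j(s) = \int_{I'} \gamma_j(s - \nu) \, d\nu$. We have $\varphi_0(0) \geq (1 - \tO(M^{-2})) M^2/\sigma_0$. Integrating~\eqref{eqn:heat} and iterating shows that $\bbE \varphi_{j_1}(s_{j_1})$ satisfies a bound of the same form. The function $\varphi_{j_1}$ is at most $\sqrt{2\pi}$ everywhere, and is negligible outside $I$. Hence
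  \begin{equation}
    \bbP(s_{j_1} \in I) \geq \bigl(1 - \tO(M^{-2})\bigr) \frac{M^2}{\sqrt{2\pi} \, \sigma_0}. \label{eqn:local-limit}
  \end{equation}

  Now condition on any value of $s_{j_1}$. During the next $M^2$ rounds we have $\sigma_j \geq \ell^2/2$, so each step has variance $\Omega(\ell^4/M^2)$ and length at most $\rho$. The points of the line with integer parameter belong to $\calN$, so the walk cannot pass one of them without becoming attached. By optional stopping, it leaves a unit interval after $O(M^2/\ell^4)$ steps in expectation, from any starting point. Applying Markov's inequality to $\Omega(\ell^4)$ consecutive blocks of steps, we see that the walk becomes attached within these $M^2$ rounds, except with negligible probability.

  At that time $\sigma_j \geq \ell^2/2$, and Poisson summation gives
  \[ \psi_j(s) = \frac32 \sqrt{2\pi} \sum_{i \in \bbZ} \exp\bigl(-\tfrac92 \pi^2 i^2 \sigma_j^2\bigr) \cos(3\pi i s). \]
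  So $\Psi_j(\xi_j)$ differs negligibly from $\frac32 \sqrt{2\pi}$, and Lemma~\ref{lem:walk} gives $\bbE[W \mid s_{j_1}] \geq \frac32 \sqrt{2\pi} - \tO(M^{-2})$. Together with~\eqref{eqn:local-limit}, this shows that~\eqref{eqn:expectation} is at least $(1 - \tO(M^{-2})) \cdot 3M^2/2$.
\end{proof}

\section{Bounds via many polynomial multiplications} \label{sec:bounds}

We now combine the two previous sections. Section~\ref{subsec:moves} builds two operations on states. Section~\ref{subsec:estimating} chains them into one degeneration and turns that degeneration into an algorithm.

\subsection{Two operations on states} \label{subsec:moves}

The first operation measures several targets and then restores the meters to a common balanced shape.

\begin{proposition}[A batch] \label{prop:batch}
  Let $j \leq 2M^9$ be a multiple of $m$, let $M^{30} \leq a \leq G$, and put $a' = \lfloor a/M^6 \rfloor$. Suppose that a well-supplied state contains $j$ factors $P_{a,a}$ and $j/m$ copies of a target $T$. Then a sequence of moves replaces them by $j$ factors $P_{a',a'}$ and $j/m$ copies of the block $B$.

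  The total loss is $\tO(M^3)$ and the total cost is $\tO(M^2)$. The sequence contains $\tO(M)$ packing moves, which use separators $\tO(M^7)$ times in all.
\end{proposition}
\begin{proof}
  Apply Theorem~\ref{thm:measure} to all the targets in parallel, each with its own $m$ meters. The logarithm of the sum of the worths of the resulting summands is smaller than that of the original worth by at most $(j/m) \cdot \tO(M^{-2}) = \tO(M^3)$.

  Next we reduce the number of shapes that the meters can have. Let
  \[ U = \{0\} \cup \bigl\{ 1/\lceil M^3/i \rceil : 1 \leq i \leq \ell^4 M \bigr\}, \]
  and call the tensors $P_{a', a' + \lceil a'u \rceil}$ with $u \in U$ \emph{standard}. Consecutive elements of $U$ differ by at most $2M^{-3}$, and the largest one exceeds $\ell^3 M^{-2}$. So for a meter $P_{p,q}$ in one of the summands, we can write $q/p - 1 = \theta u + (1-\theta) u'$ with consecutive $u, u' \in U$ and $0 \leq \theta \leq 1$.

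  Put $N = (1 - M^{-6}) p/a'$, so that $N \geq M^6/4$. By Lemma~\ref{lem:cut} with $\mu = \lfloor a' M^{-7} \rfloor$, we can cut the meter into $\lfloor \theta N \rfloor$ standard tensors with parameter $u$ and $\lfloor (1-\theta) N \rfloor$ with parameter $u'$. The height is $M^{O(1)}$. The function $u \mapsto g(1,1+u)$ has a bounded second derivative on $[0,1]$, so the worths of the pieces sum to at least $(1 - O(M^{-6})) g(p,q)$. Doing this to all $j$ meters loses a further $O(jM^{-6}) = O(M^3)$.

  Every summand is now a product of oriented standard tensors and oriented blocks. Up to a reordering of factors, there are at most $(j+1)^{\tO(M)}$ such products. We keep the class whose total worth is largest, and absorb the number of its summands into $K$. This loses $\tO(M)$ and leaves a single state.

  Finally, for each nonzero $u = 1/D$ in $U$, apply one packing move to all the standard factors with that parameter, taking $c = 3D$ and $t = \lceil a'/D \rceil$. They become $P_{a',a'}$. By~\eqref{eqn:g},
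  \[ g(a', a'+t) = \bigl(1 + O(1/a')\bigr) (1 + 2/c)^{3/4} \, g(a',a'), \]
  so each of these moves has loss $\tO(1)$. Since $D \geq M^2/\ell^4$, together they use separators $\tO(j/M^2) = \tO(M^7)$ times, and their total cost is $\tO(M)$.
\end{proof}

The second operation is the one that builds up the matrix product.

\begin{proposition}[A shrinking step] \label{prop:shrink}
  Let $M^9 \leq k \leq 2M^9$, $a \geq M^{30}$ and $D = M^3$. Put $t = \lfloor a/(D+1) \rfloor$ and $b = Dt$. In a well-supplied state, a restriction and two packing moves replace $k$ factors $P_{a,a}$ by $k$ factors $P_{b,b}$. The loss and the cost are $\tO(1)$, separators are used $\tO(M^6)$ times, and $v$ is multiplied by at least $\exp(M^6)$.
\end{proposition}
\begin{proof}
  Restrict each factor to $P_{b+t,b+t}$, with a total loss of $O(kD/a) = O(1)$. A packing move with $c = 3D+1$ gives $P_{b+t,b}$. After we exchange the first two modes, a packing move with $c = 3D$ gives $P_{b,b}$. Up to a factor $M^{O(1)}$, the two moves multiply $v$ by at least the $k$-th power of
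  \[ \frac{3D+3}{3D+1} \cdot \frac{3D+2}{3D} = \Bigl(1 + \frac1D\Bigr)\Bigl(1 + \frac{1}{3D+1}\Bigr) = \Bigl(1 + \frac1D\Bigr)^{4/3} \bigl(1 + O(D^{-3})\bigr). \]
  The last equality follows from $\log(1 + 1/x) = 1/(x + \frac12) + O(x^{-3})$. The worth of each factor is divided by $1 + 1/D$, so the loss is $O(kD^{-3} + \ell) = \tO(1)$. The remaining claims follow from Proposition~\ref{prop:packing-move}.
\end{proof}

\subsection{Estimating the overhead} \label{subsec:estimating}

\begin{theorem} \label{thm:identity}
  For every large $M$ there are positive integers $G, r, K, n_0, n_1$ and a degeneration
  \[ \ang{r} \otimes \ang{n_0,n_0,n_0} \neged \ang{K} \otimes \ang{n_1,n_1,n_1} \]
  with cost $\tO(M^7)$ and $M^{O(1)}$ layers, such that
  \begin{equation}
    K n_1^{9/4} \geq r \, n_0^{9/4} \exp\bigl(-\tO(M^7)\bigr). \label{eqn:identity}
  \end{equation}
  Moreover, $\log G = \tO(M^6)$, $\log n_0 \leq 3M^{10}$, $\log r = \tO(M^{13})$ and $\log n_1 \geq M^{13}$.
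\end{theorem}
\begin{proof}
  Choose an integer $H = O(\ell)$ such that $k = 2^H m$ lies in $[M^9, 2M^9]$. The initial state has $K = 1$ and $v = v_0 = \lceil \exp(M^{10}) \rceil$. It contains $m$ factors $P_{a_0,a_0}$, where
  \[ a_0 = \bigl\lceil M^{40 + 12Hm} \exp(2M^4) \bigr\rceil, \qquad \log a_0 = \tO(M^4). \]
  It also contains the separators and the targets needed in the first phase below. We proceed in three phases.

  \emph{Doubling.} Suppose that we have $j$ factors $P_{a,a}$. Let $b$ be the result of applying $a \mapsto \lfloor a/M^6 \rfloor$ a total of $m$ times. We run $m$ batches, each on $j/m$ targets $T_{3b-1}$, always with the same $j$ factors as meters. This leaves $2j$ factors $P_{b,b}$. After $H$ such stages we have $k$ factors. All the lengths are known in advance, so the targets can be placed in the initial state.

  \emph{Shrinking.} We apply Proposition~\ref{prop:shrink} a total of $M^7$ times. This divides the common length by at most $\exp(2M^4)$.

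  \emph{Halving.} Suppose that we have $2j$ factors $P_{a,a}$. By Lemma~\ref{lem:cut} with $\mu = 0$, we cut each of $j$ of them into $\lfloor a/M^2 \rfloor$ copies of $P_{M^2,M^2}$, and absorb the multiplicities into $K$. This has loss $O(1)$ and cost $\tO(M^4)$. We then remove these $j$ targets in $m$ batches, with the other $j$ factors as meters. After $H$ such stages, $m$ factors remain.

  By the choice of $a_0$, the meters always have length at least $M^{30}$. There are $2Hm = \tO(M^4)$ batches and $M^7$ shrinking steps. By Propositions~\ref{prop:batch} and~\ref{prop:shrink}, the total loss and the total cost are both $\tO(M^7)$.

  We now check that the states are well supplied. Outside the shrinking steps there are $\tO(M^5)$ packing moves, each of which divides $v$ by at most $M^{O(1)}$. Hence $v \geq \exp(M^{10}/2)$ at all times, and the final value satisfies $v \geq \exp(M^{13})$.

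  Separators are used $\tO(M^{13})$ times in all, and this bound does not depend on their sizes. Each one is therefore used at most $R$ times, for some $R = \tO(M^6)$. A use divides its size by at most $3$, so the initial size $3^R A$ suffices. We take $G$ to be the largest mode dimension of any initial factor other than $E_{v_0}$. Then $\log G = \tO(M^6)$, and all our assumptions on $G$ hold.

  It remains to treat the beginning and the end. By Lemma~\ref{lem:source}, the initial state is a degeneration of $\ang{r_0} \otimes E_{v_0}$ at cost $\tO(M^6)$, where $r_0$ is the product of the largest mode dimensions of its other factors. Thus $\log r_0 = \tO(kM^4 + M^7 \cdot M^6) = \tO(M^{13})$. A target $T_N$ is worth its full share $N$ of $r_0$. The $m$ meters and the $M^7$ separators are each worth their share up to a factor $O(A)$. So the initial worth is at least $r_0 v_0^{3/4} \exp(-\tO(M^7))$.

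  At the end, Lemma~\ref{lem:cut} turns each remaining $P_{a,a}$ into $\ang{a}$ and each $\Gamma_p$ into $\ang{p}$, with loss $O(m)$ and cost $\tO(M^6)$. We arrive at $\ang{K_0} \otimes E_v$ with
  \[ K_0 v^{3/4} \geq r_0 v_0^{3/4} \exp\bigl(-\tO(M^7)\bigr). \]
  Since $E_v^\sym = \ang{v^2,v^2,v^2}$, the composed moves give the required degeneration, with $r = r_0^6$, $K = K_0^6$, $n_0 = v_0^2$ and $n_1 = v^2$. It has $M^{O(1)}$ consecutive rounds, each of which applies $M^{O(1)}$ elementary maps within every direct summand. By Lemma~\ref{lem:compose}, it has $M^{O(1)}$ layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We first make the degeneration of Theorem~\ref{thm:identity} exact. Let $\Lambda$ be its height and $N$ its number of layers. Each layer has at most $r n_0^2$ rows and columns, and at most $G r n_0^2$ nonzero entries. In particular,
  \begin{equation}
    K n_1^2 \leq r n_0^2. \label{eqn:dimension}
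  \end{equation}

  To compute $K$ products of $n_1 \times n_1$ matrices, apply the transposed layers to the inputs, perform $r$ products of $n_0 \times n_0$ matrices, apply the layers of the third mode, and take constant terms. Powers of $\lambda$ above $3N\Lambda$ in the layers cannot affect a constant term, so we delete them. All intermediate values are then Laurent polynomials with $(N \Lambda G)^{O(1)} = \exp(\tO(M^7))$ coefficients. Working coefficient by coefficient, and using $C(n_0) \geq n_0^2$, we obtain a bilinear algorithm with integer constants and at most $\exp(\tO(M^7)) \, r \, C(n_0)$ operations.

  Now let $n$ be large and $L = \log n$. Fix a constant $B_1 \geq 1$ such that $\log(r n_0^2) \leq M^{13} \ell^{B_1}$ for all large $M$, and take
  \[ M = \bigl\lfloor \bigl(L/(\log L)^{B_1+1}\bigr)^{1/13} \bigr\rfloor. \]
  By~\eqref{eqn:dimension}, we have $K n_1^2 \leq n$. So $n' = \lceil n/n_1 \rceil$ satisfies $n' \leq 2n/n_1$ and $C(n') \geq (n')^2 \geq K$.

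  Apply an optimal algorithm for size $n'$ to blocks of size $n_1$, and compute the block products in groups of $K$. The linear operations on blocks cost at most $C(n') n_1^2 \leq C(n') C(n_0) \, r/K$, again by~\eqref{eqn:dimension}. Hence
  \[ C(n) \leq \exp\bigl(\tO(M^7)\bigr) \, C(n') \, C(n_0) \, r/K. \]
  Write $\Phi(n) = \log C(n) - \frac94 \log n$. By~\eqref{eqn:identity}, there is a constant $B_2 \geq 0$ such that
  \begin{equation}
    \Phi(n) \leq \Phi(n') + \Phi(n_0) + L^{7/13} (\log L)^{B_2}. \label{eqn:recurrence}
  \end{equation}
  Here $\log n' \leq (1 - (\log L)^{-B_1-2}) L$ and $\log n_0 \leq L^{10/13}$, and both $n'$ and $n_0$ tend to infinity with $n$.

  Put $F(L) = L^{7/13} (\log L)^{B_1+B_2+3}$. We show by induction that $\Phi(n) \leq c \, F(\log n)$ for all $n \geq 3$, for some constant $c \geq 1$. Since $(1-x)^{7/13} \leq 1 - x/2$ for $0 \leq x \leq 1$, we have
  \[ F(L) - F(\log n') \geq \tfrac12 L^{7/13} (\log L)^{B_2+1}. \]
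  Beyond a threshold that does not depend on $c$, the right-hand side exceeds $F(L^{10/13}) + L^{7/13} (\log L)^{B_2}$. So~\eqref{eqn:recurrence} gives the inductive step, and we choose $c$ to cover the values of $n$ below the threshold. The theorem follows with $B = B_1 + B_2 + 4$.
\end{proof}

\subsection{A look at the exponent \texorpdfstring{$7/13$}{7/13}}

The parameters come from the following balance, in which we ignore logarithmic factors. Suppose that $k$ factors are each shortened by a factor $\exp(\tau)$, in steps of relative size $1/D$, so that $L = \log n \approx k\tau$. Suppose also that creating and removing a factor loses $\delta$. Then the logarithm of the overhead is about
\[ L/D^2 + \tau D + k\delta. \]
The three terms are the loss in the shrinking steps, the cost of composing them, and the loss at the two ends.

Without the measurement lemma, $\delta$ is a constant, and this expression cannot be made smaller than about $L^{3/5}$. With it, $\delta$ can be made small, but each factor then spends about $\delta^{-2}$ of its logarithmic length serving as a meter. Under the resulting constraint $\tau \geq \delta^{-2}$, the best choice is
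\[ \delta = M^{-2}, \qquad D = M^3, \qquad \tau = M^4, \qquad k = M^9, \]
which gives $L = M^{13}$ and makes all three terms equal to $M^7$. This calculation describes our construction only. We prove no lower bound on the overhead, and we do not know whether $7/13$ can be lowered.

\section*{Background and related work}

\paragraph{Borrowed constructions.}
The exponent $9/4$, and the idea of shortening the two inputs of a polynomial product alternately, come from~\cite{Ope26a}. The language of semidirect sums and untwisting is from~\cite{Li26}. The closest earlier construction is that of Pass~\cite{Pas26}. Besides Lemma~\ref{lem:pack}, we take from it the use of many variables in parallel and the selection of one type of summand.

Lemma~\ref{lem:separate} is a reusable variant of the separation step of~\cite{Ope26a}, which~\cite{AvdBZ26} formulates with a partially consumed catalyst. Lemma~\ref{lem:cut} uses convex weights in the manner of Strassen~\cite{Str87}; a version with equal pieces is~\cite[Lem.~2.2]{Uzn26}. The last proof uses Bini's passage to exact algorithms~\cite{Bin80} and Sch\"onhage's recursive use of independent products~\cite{Sch81}.

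\paragraph{Probabilistic ideas.}
Localizing a distribution by random linear tilts, while a Gaussian factor accumulates, is the idea of Eldan's stochastic localization~\cite{Eld13}. The walk of Section~\ref{subsec:walk} is modeled on Walsh's Brownian motion~\cite{Wal78}. No theorem from either paper is used.

\begin{thebibliography}{AvdBZ26}

\bibitem[AvdBZ26]{AvdBZ26}
Alimzhan Amanov, Maxim van den Berg, and Jeroen Zuiddam.
\newblock Multiplying matrices via polynomials: Exposition and barriers, 2026.
\newblock arXiv:2610.30054.

\bibitem[Bin80]{Bin80}
Dario Bini.
\newblock Relations between exact and approximate bilinear algorithms. Applications.
\newblock {\em Calcolo}, 17(1):87--97, 1980.

\bibitem[CW90]{CW90}
Don Coppersmith and Shmuel Winograd.
\newblock Matrix multiplication via arithmetic progressions.
\newblock {\em J. Symb. Comput.}, 9(3):251--280, 1990.

\bibitem[Eld13]{Eld13}
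Ronen Eldan.
\newblock Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\newblock {\em Geom. Funct. Anal.}, 23(2):532--569, 2013.

\bibitem[Lee26]{Lee26}
Keewoo Lee.
\newblock Optimal bilinear complexity for thin rectangular matrix multiplication, 2026.
\newblock arXiv:2612.07975.

\bibitem[Li26]{Li26}
Baitian Li.
\newblock Semidirect sums of tensors and the matrix multiplication exponent, 2026.
\newblock arXiv:2611.04175.

\bibitem[Ope26a]{Ope26a}
OpenAI.
\newblock An upper bound of $9/4$ for the matrix multiplication exponent.
\newblock OpenAI Math Release preprint, October 2, 2026.

\bibitem[Ope26b]{Ope26b}
OpenAI.
\newblock The matrix multiplication exponent is nine fourths.
\newblock OpenAI Math Release preprint, November 24, 2026.

\bibitem[Pas26]{Pas26}
Rafael Pass.
\newblock Matrix multiplication from polynomial packings: A constructive and elementary proof of $\omega \leq 9/4$, 2026.
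\newblock arXiv:2610.28627.

\bibitem[Sch81]{Sch81}
Arnold Sch\"onhage.
\newblock Partial and total matrix multiplication.
\newblock {\em SIAM J. Comput.}, 10(3):434--455, 1981.

\bibitem[Shp26]{Shp26}
Amir Shpilka.
\newblock Exposition of OpenAI's matrix multiplication in exponent 9/4 (and an explicit algorithm).
\newblock ECCC, TR26-281, 2026.

\bibitem[Str69]{Str69}
Volker Strassen.
\newblock Gaussian elimination is not optimal.
\newblock {\em Numer. Math.}, 13:354--356, 1969.

\bibitem[Str87]{Str87}
Volker Strassen.
\newblock Relative bilinear complexity and matrix multiplication.
\newblock {\em J. Reine Angew. Math.}, 375/376:406--443, 1987.

\bibitem[Uzn26]{Uzn26}
Przemys{\l}aw Uzna\'nski.
\newblock Rectangular matrix multiplication from polynomial products, 2026.
\newblock arXiv:2610.10494.

\bibitem[Wal78]{Wal78}
John B. Walsh.
\newblock A diffusion with a discontinuous local time.
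\newblock {\em Ast\'erisque}, 52--53:37--45, 1978.

\end{thebibliography}

\end{document}
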